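# The Price of Clumping in Approximate Profile Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pavlichin, Jiao and Weissman approximate the profile maximum likelihood (PML) distribution by averaging the empirical distribution over clumps of symbols. We determine what this approximation, the APML, loses. On a known large alphabet of $K$ symbols and for small accuracy $\epsilon$, its sample complexity is $\Theta(K/\epsilon+\log^2K/\epsilon^2)$ for entropy and $\Theta(K/\epsilon^2)$ for the sorted distribution. These are the rates of the empirical distribution, so the $\log K$ saving of the exact PML is lost. When the sample size is proportional to $K$ and the rescaled probabilities have a positive limiting shape, the APML is consistent if and only if that shape is uniform. No other choice of consecutive clumps is consistent for a nonuniform shape. For $D$ distributions, we show that the worst-case log-likelihood loss of the APML is $K\log\min\{D,\log K\}\pm O(K)$. We also prove the authors' conjecture on the exact PML for binary alphabets, when every sample has size at least two.

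## I. Introduction

Maximum likelihood behaves poorly on large alphabets, but it can be repaired by discarding the labels of the symbols. The resulting estimator is the profile maximum likelihood (PML) distribution [1]. On $K$ symbols it estimates the entropy [2] and the sorted probability vector [3] to any fixed accuracy from $O(K/\log K)$ samples. The empirical distribution needs order $K$.

Computing the PML means maximizing a permanent. Pavlichin, Jiao and Weissman [4] keep only the permutations that preserve the level sets of the candidate distribution. Given $n$ samples with empirical distribution $\hat p$, their approximate PML (APML) is

$$\bar p=\arg\max_p\; e^{-n\,\mathrm{KL}(\hat p\|p)}\prod_{\alpha\text{ level set of }p}|\alpha|!\,.$$

It is computable in linear time, has no tuning parameters, and performs well in experiments, above all on uniform distributions.

Later work gave different polynomial-time algorithms with guarantees. They lose $\tilde O(n^{2/3})$ [5] and $O(\sqrt n\log n)$ [6] in log-likelihood, and they keep the optimal sample complexity (see also [7]). That literature treats [4] as a heuristic, and we know of no earlier bound on its likelihood or its risk. (In [3], "APML" refers to the algorithm of [5].) Our main contributions are the following:

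1. We find the sample complexity of the APML for entropy and sorted $L_1$ loss, for a known large alphabet and small accuracy. It equals that of the empirical distribution up to constants. The lower bounds also hold when the APML estimates the support size itself (Theorem 1).

2. We show that the failure is typical. Let $n$ be proportional to $K$, and let the rescaled probabilities have a positive limiting shape. The APML is then consistent exactly when the shape is uniform. For any other shape, every way of averaging the sorted histogram over consecutive blocks is inconsistent and loses $\Omega(n)$ in log-likelihood (Theorem 2).

3. For $D$ distributions on a known alphabet, we determine the worst-case log-likelihood loss of the APML up to an additive constant per symbol. It is $\log\min\{D,\log K\}$ per symbol (Theorem 3).

4. We prove the converse to [4, Theorem 4], conjectured there, for sample sizes at least two (Theorem 4).

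Section II restates the APML objective. Section III treats estimation, Section IV treats likelihood, and Section V treats the binary alphabet. The appendices contain the proofs.

## II. The APML as a clustering of counts

Logarithms are natural. We observe $D$ samples, of sizes $n_1,\dots,n_D\ge1$, from distributions $p=(p^{(d)})_{d=1}^D$ on $[K]$. Zero probabilities are allowed. Let $c_x\in\mathbb N^D$ be the vector of counts of symbol $x$. The fingerprint $\mathcal F$ is the multiset of these vectors. For $c,\theta\in\mathbb R_+^D$ put

$$\ell(c,\theta)=\sum_d\Big(c_d\log\frac{c_d}{\theta_d}-c_d+\theta_d\Big),\qquad g_\theta(c)=e^{-\ell(c,\theta)}.$$

Write $c_\alpha$ for the average count vector over a set $\alpha$ of symbols. We use the standard relations

$$\sum_{y\in\alpha}\ell(c_y,\theta)=\sum_{y\in\alpha}\ell(c_y,c_\alpha)+|\alpha|\,\ell(c_\alpha,\theta),\tag{1}$$

$$\sum_d(\sqrt{c_d}-\sqrt{\theta_d})^2\le\ell(c,\theta)\le\sum_d\frac{(c_d-\theta_d)^2}{\theta_d}.\tag{2}$$

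### A. The profile likelihood

Set $\theta_x=(n_dp_x^{(d)})_d$. Up to a factor that does not depend on $p$, the probability $\mathbb P_p(\mathcal F)$ equals

$$\Pi(\theta_1,\dots,\theta_K)=\operatorname{perm}\big(g_{\theta_x}(c_y)\big)_{x,y\in[K]}.$$

Let $\Pi^*$ be its maximum over $p$. Multiplying coordinate $d$ of every $\theta_x$ by $s$ multiplies $\Pi$ by $s^{n_d}\exp(-(s-1)\sum_x\theta_{x,d})$. This factor is largest when $s\sum_x\theta_{x,d}=n_d$. Hence $\Pi^*$ is also the maximum over all unnormalized $\theta_x\in\mathbb R_+^D$. Drawing the $\theta_x$ independently from any law $G$ gives

$$\Pi^*\ge K!\prod_y\int g_\theta(c_y)\,dG(\theta).\tag{3}$$

### B. The APML objective

Up to an additive constant, the objective of [4] assigns to a partition $\mathcal A$ of $[K]$ the value

$$W(\mathcal A)=\sum_{\alpha\in\mathcal A}\Big(\log|\alpha|!-\sum_{y\in\alpha}\ell(c_y,c_\alpha)\Big).$$

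Let $W^*$ be its maximum. The APML $\bar p$ averages $\hat p$ over the clumps of a maximizing partition, with ties broken arbitrarily. Summing only over permutations that preserve the clumps shows that $\log\Pi\ge W^*$ at $\bar p$.

We use two facts from [4, Theorem 5 and Appendix H]. In a maximizing partition, symbols with equal count vectors lie in the same clump (*iso-clumping*). For $D=1$, each clump consists of the symbols whose counts lie in an interval.

For $D=1$, [4, Sections IV-E and IV-F] also gives two variants, which optimize over such interval partitions.

- The *full-support* variant forbids a clump made only of unseen symbols.
- The *unknown-support* variant also chooses the number $\mathcal F_0$ of unseen symbols, by maximizing $W-\log\mathcal F_0!$. The limit $\mathcal F_0\to\infty$ is allowed.

### C. Relation to earlier work

Up to Stirling's formula, $W$ is a classification likelihood for a Poisson mixture. It is also the Lagrangian of entropy-constrained quantization [8]. Classification likelihood with a fixed number of classes is known to be asymptotically biased [9]. Theorems 1 and 2 show related behavior when the number of classes is chosen from the data.

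## III. Estimating symmetric functionals of a single distribution

In this section $D=1$. Let $H_2(p)=-\log\sum_xp_x^2$. Let $\|p-q\|_{\rm sort}$ be the $L_1$ distance between the sorted vectors, padded with zeros if necessary.

### A. Worst-case rates

**Theorem 1.** *There are absolute constants $\kappa,K_0,n_0,\lambda_0>0$ such that the following hold.*

*(a) Let $K\ge K_0$, $n\ge n_0$ and $\rho=\min\{1,K/n\}$. There is a distribution $p$ on $[K]$ for which, with probability at least $0.9$,*

$$H(\bar p)-H(p)\ge\kappa\rho,\qquad H_2(\bar p)-H_2(p)\ge\kappa\rho,\qquad\|\bar p-p\|_{\rm sort}\ge\kappa\sqrt\rho .$$

*This also holds for the unknown-support variant. It holds for the full-support variant when $n\ge\lambda_0K$.*

*(b) For every sample, the APML satisfies $0\le H(\bar p)-H(\hat p)=\mathrm{KL}(\hat p\|\bar p)\le12K/n$.*

See Appendix B for a proof.

The empirical entropy has mean squared error $O(K^2/n^2+\log^2K/n)$, and every entropy estimator needs $\Omega(\log^2K/\epsilon^2)$ samples [10]. Also $\mathbb E\|\hat p-p\|_1\le\sqrt{K/n}$. Together with Pinsker's inequality, Theorem 1 therefore gives the following sample complexities for large $K$ and small $\epsilon$.

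| Problem | APML | Best estimator, for fixed $\epsilon$ |
|---|---|---|
| Entropy | $\Theta(K/\epsilon+\log^2K/\epsilon^2)$ | $\Theta(K/\log K)$ [2], [10] |
| Sorted $L_1$ loss | $\Theta(K/\epsilon^2)$ | $\Theta(K/\log K)$ [3] |
| Rényi entropy $H_2$ | $\Omega(K/\epsilon)$ | $\Theta(\sqrt K)$ [11] |

The hard distribution has two levels, separated by a small constant times the standard deviation of a count. Splitting Gaussian noise into clumps always costs strictly more entropy than it gains in fit, and a small perturbation cannot pay the difference. The APML therefore returns an almost uniform distribution.

### B. Only the uniform shape is recovered

For a distribution $q$ on $[K]$, let $\nu_q$ be the law of $nq_x$ when $x$ is uniform on $[K]$. A sequence of distributions $p$, with $K\to\infty$, has *shape* $G$ if

- $n/K\to\lambda\in(0,\infty)$, and
- $\nu_p\to G$ weakly, where $G$ is a law on $(0,\infty)$ with mean $\lambda$.

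The uniform shape is the point mass $\delta_\lambda$. The exact PML is consistent in sorted $L_1$ loss for every shape [3, Theorem 5].

A *block average* of $\hat p$ is obtained by sorting the symbols by count, cutting the list into consecutive blocks, and averaging within each block. The APML and its full-support variant are block averages.

**Theorem 2.** *Let $p$ have shape $G$.*

*(a) If $G\ne\delta_\lambda$, there is $\kappa_G>0$ such that, with probability tending to one, every block average $q$ satisfies*

$$\|q-p\|_{\rm sort}\ge\kappa_G\qquad\text{and}\qquad\mathbb P_q(\mathcal F)\le e^{-\kappa_Gn}\,\mathbb P_p(\mathcal F).$$

*(b) If $G=\delta_\lambda$, then $\|\bar p-p\|_{\rm sort}\to0$ in probability, for the APML and for its full-support variant.*

See Appendix C for a proof. In part (a) the blocks may even be chosen with knowledge of $p$. Reweighting the two terms of the objective, or giving the dynamic program any other objective, therefore cannot restore consistency. Part (b) accounts for the special behavior of uniform distributions in the experiments of [4].

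## IV. The likelihood of the APML distribution

For any $D$, define the loss

$$\Lambda(\mathcal F)=\log\frac{\max_p\mathbb P_p(\mathcal F)}{\mathbb P_{\bar p}(\mathcal F)}.$$

This is the quantity that enters the guarantees for approximate PML in [2], [5], [6].

### A. An example with one distribution

Let $K$ be even. Give half the symbols count $4$ and half count $10$. By iso-clumping there are two candidate partitions. Merging the halves gains $\log\binom K{K/2}=(\log2-o(1))K$ and costs $\frac K2(\ell(4,7)+\ell(10,7))<0.665K$. So $\bar p$ is uniform for large $K$.

Now apply (3) with $G$ uniform on $\{14/3,28/3\}$. The Cauchy–Schwarz inequality gives

$$\frac{\Lambda(\mathcal F)}K\ge\log\frac{(2/3)^2(4/3)^5+(4/3)^2(2/3)^5}2=\log\frac{256}{243}.$$

Thus the APML can be exponentially far from optimal even when it has a single level set, where its objective equals the permanent exactly.

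### B. The worst case for multiple distributions

**Theorem 3.** *There is an absolute constant $C$ such that the following hold for all $D\ge1$ and $K\ge2$.*

*(a) Every fingerprint satisfies*
$$\Lambda(\mathcal F)\le K\big(2+\log\min\{34D,\,1+\log K\}\big).$$

*(b) For suitable sample sizes there is a fingerprint with no unseen symbols for which $\bar p=\hat p$ and*
$$\Lambda(\mathcal F)\ge K\big(\log\min\{D,\log K\}-C\big).$$

See Appendices D and E for a proof.

Part (a) rounds a soft assignment to a partition. Its $\log\log K$ half is a version of the logarithmic overhead in the strong functional representation lemma [12]. The proof uses a decomposition into level sets, as in [12], [13], and a greedy covering argument, as in [14].

Part (b) spreads a likelihood ratio over many scales, a device that also gives lower bounds for channel simulation [15]. Here more is needed, for two reasons. The APML may use any centers it likes. Moreover, a gap between $W^*$ and $\log\Pi^*$ says nothing by itself about the true likelihood of $\bar p$. We construct counts on which no merger is profitable and the permanent at $\hat p$ is small, although a family of overlapping clusters explains the data much better.

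## V. The size 2 alphabet

Let $K=2$ and $Q=\sum_d4n_d(\hat p_1^{(d)}-\frac12)^2$. It is shown in [4, Theorem 4] that the exact PML is not uniform when $Q>1$, and the converse is conjectured. The case $D=1$ is in [1].

**Theorem 4.** *If $Q\le1$, the $D$-tuple of uniform distributions is a PML. If also $n_d\ge2$ for every $d$, it is the only one.*

See Appendix F for a proof.

## Appendix A. A grid in the square-root scale

**Lemma 1.** *Let $Y$ be uniform on $[K]$. Let $\theta$ be a finitely valued random vector on the same space, with $\bar\ell=\mathbb E\,\ell(c_Y,\theta)$. Put $U=\lfloor\sqrt{c_Y}\rfloor$ and $V=\lfloor\sqrt\theta\rfloor$, coordinatewise. Then*

$$W^*\ge K(\log K-H(U)-5D),\qquad H(U-V)\le3D+\bar\ell/3 .$$

*Proof.* Partition the symbols by the value $u$ of $U$. By (2), the center $((u_d+1)^2)_d$ costs at most $4D$ per symbol. By (1), the average does no worse. The first bound now follows from $\log j!\ge j\log j-j$.

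For the second, $t\le\frac34+\frac{t^2}3$ gives

$$|U_d-V_d|\le\tfrac74+\tfrac13(\sqrt{c_{Y,d}}-\sqrt{\theta_d})^2.$$

An integer random variable $\xi$ satisfies $H(\xi)\le\mathbb E|\xi|+\log\sum_{j\in\mathbb Z}e^{-|j|}\le\mathbb E|\xi|+1$. Sum over $d$ and use (2). ∎

## Appendix B. Proof of Theorem 1

### A. The upper bound

Since $\bar p$ is constant on clumps and gives them their empirical masses, $H(\bar p)-H(\hat p)=\mathrm{KL}(\hat p\|\bar p)$.

Apply Lemma 1 with $\theta=c_J$, where $J$ is the clump of $Y$. Then $K\bar\ell=n\,\mathrm{KL}(\hat p\|\bar p)$. From $\log j!\le j\log j$ we get $W^*\le K(\log K-H(J)-\bar\ell)$. As $V$ is a function of $J$,

$$\bar\ell\le H(U)-H(J)+5\le H(U-V)+5\le8+\bar\ell/3 .$$

So $\bar\ell\le12$, which proves (b).

### B. Clumping Gaussian noise

Let $N$ be standard normal, with density $\varphi$, and let $S$ be an independent uniform sign. Unmarked norms of random variables are $L^2$ norms.

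**Lemma 2.** *There is $\kappa_1>0$ such that every event $E$ of probability $w>0$ satisfies*
$$\tfrac12\mathbb E[N\mid E]^2\le\log(1/w)-\kappa_1(1-w).$$

*Proof.* The case $w=1$ is trivial. Otherwise choose $t$ with $\mathbb P(N>t)=w$. Among events of probability $w$, the tail $\{N>t\}$ has the largest conditional mean, namely $b=\varphi(t)/w$.

The function $\psi(w)=\log(1/w)-b^2/2$ is the divergence of the law of $N$ given $N>t$ from $\mathcal N(b,1)$. It is therefore positive on $(0,1)$, and it is continuous. As $w\to0$, Mills' ratio gives $\psi(w)=\log t+O(1)\to\infty$. As $w\to1$, we have $\varphi(t)^2=o(1-w)$, so $\psi(w)/(1-w)\to1$. Hence $\psi(w)/(1-w)$ is bounded away from zero. ∎

**Lemma 3.** *There is $a\in(0,1)$ such that $Z=N+aS$ has the following property. If a finitely valued $J$ satisfies $H(J)\le\frac12\|\mathbb E[Z|J]\|^2+a^4$, then $\|\mathbb E[Z|J]\|\le a/5$.*

*Proof.* Let $j_0$ be the most likely value of $J$, and let $\beta=\mathbb P(J\ne j_0)$. We claim that every centered $\xi$ satisfies

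$$\|\mathbb E[\xi|J]\|^2\le2\|\xi\|_8^2\,\beta^{3/4}.\tag{4}$$

This is trivial if $\beta>\frac12$. Otherwise, the values $j\ne j_0$ contribute at most $\mathbb E[\xi^2;J\ne j_0]\le\|\xi\|_8^2\beta^{3/4}$. The value $j_0$ contributes $\mathbb E[\xi;J\neq j_0]^2/(1-\beta)\le\mathbb E[\xi^2;J\ne j_0]$. This proves (4).

Averaging Lemma 2 over the values of $J$ gives $H(J)\ge\frac12\|\mathbb E[N|J]\|^2+\kappa_1\beta$. Combine this with the hypothesis, expand $\|\mathbb E[Z|J]\|^2$, and apply (4) to $N$ and $S$. We obtain

$$\kappa_1\beta\le O(a\beta^{3/4})+a^4,$$

with absolute constants. So $\beta=O(a^4)$, and (4) gives $\|\mathbb E[Z|J]\|^2=O(a^3)$. Take $a$ small. ∎

### C. The lower bound

Fix this $a$. For $k\le K$ put $\lambda=n/k$. Let $p$ have $\lfloor k/2\rfloor$ entries equal to each of $(1\pm a/\sqrt\lambda)/k$. If $k$ is odd, add one entry $1/k$. All other entries are zero. For the full-support variant we take $k=K$.

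Consider any sequence with $k\to\infty$ and $\lambda\to\infty$. None of the error terms below depends on $K$.

*Step 1: the counts.* Let $\hat k$ be the number of seen symbols and $\hat\lambda=n/\hat k$. Eventually $\mathbb E(k-\hat k)\le ke^{-\lambda/2}$. So $\hat k=k(1-o_P(1/\lambda))$ and $\hat\lambda=\lambda+o_P(1)$.

Given the sample, let $Y$ be a uniform seen symbol and put $\hat Z=(c_Y-\hat\lambda)/\sqrt{\hat\lambda}$. This variable is centered.

By the central limit theorem, the variables $(c_x-\lambda)/\sqrt\lambda$ of any two perturbed symbols are asymptotically independent, with limits $\mathcal N(\pm a,1)$. Their fourth moments are bounded. By Chebyshev's inequality, the law of $\hat Z$ converges weakly in probability to that of $Z$. Its fourth moment is $O_P(1)$. Given the sample, we may therefore couple $Y$ with $(N,S)$ so that $\|\hat Z-Z\|=o_P(1)$.

*Step 2: the unseen symbols.* Let $\mathcal A$ be the output partition, with $\mathcal F_0$ unseen symbols. Let $\mathcal A'$ be its restriction to the seen symbols. Write

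$$W(\mathcal A)-\log\mathcal F_0!=W(\mathcal A')+\gamma.$$

If the unseen symbols are absent or form their own clump, then $\gamma=0$. Otherwise they all join one $\alpha\in\mathcal A'$. With $u=\mathcal F_0/|\alpha|$,

$$\gamma=\log\binom{|\alpha|+\mathcal F_0}{|\alpha|}-|\alpha|c_\alpha\log(1+u)\le|\alpha|\Big[u\log\Big(1+\frac1u\Big)-(c_\alpha-1)\log(1+u)\Big].$$

The supremum of the bracket over $u$ is at most $1$, and it tends to $0$ as $c_\alpha\to\infty$. If $c_\alpha\le\hat\lambda/2$, Jensen's inequality gives $|\alpha|/\hat k\le4\|\hat Z\|^2/\hat\lambda=o_P(1)$. In all cases $\gamma\le o_P(k)$. The bound is uniform in $\mathcal F_0$, so it covers the limit $\mathcal F_0\to\infty$.

Let $W_0$ be the value of the single clump of all seen symbols. The APML and the unknown-support variant can both attain $W-\log\mathcal F_0!=W_0$. The full-support variant attains at least $W_0-n\log(k/\hat k)=W_0-o_P(k)$ by using one clump. So in every case $W(\mathcal A')\ge W_0-o_P(k)$. By (1), this says

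$$\frac1{\hat k}\log\frac{\hat k!}{\prod_{\alpha\in\mathcal A'}|\alpha|!}\le\mathbb E\,\ell(c_J,\hat\lambda)+o_P(1),\tag{5}$$

where $J$ is the clump of $Y$ in $\mathcal A'$.

*Step 3: the output is almost uniform.* For $u\ge-1$ we have $(1+u)\log(1+u)-u\le\frac12u^2+\frac12|u|^3$. With Jensen's inequality for the cubic term, the right side of (5) is at most $\frac12\|\mathbb E[\hat Z|J]\|^2+o_P(1)$.

By Stirling's bounds, the left side is at least $H(J)-\hat k^{-1}\sum_\alpha(1+\log|\alpha|)$. Clumps of size at least $\sqrt{\hat k}$ contribute $o_P(1)$ to the subtracted term. The others contribute at most their total weight, which is at most $2H(J)/\log\hat k$. Since $\|\hat Z\|=O_P(1)$, we conclude that

$$H(J)\le\tfrac12\|\mathbb E[\hat Z|J]\|^2+o_P(1).$$

The coupling and Lemma 3 now give $\|\mathbb E[\hat Z|J]\|\le a/4$ with probability tending to one.

*Step 4: the errors.* Let $\tilde p$ be the average of $\hat p$ over $\mathcal A'$. It majorizes $\bar p$. Hence

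$$H(\bar p)\ge H_2(\bar p)\ge H_2(\tilde p)\ge\log\hat k-\frac{a^2}{16\hat\lambda},$$

while

$$H_2(p)\le H(p)=\log k-\frac{a^2+o(1)}{2\lambda}.$$

The largest $\lfloor k/2\rfloor$ entries of $\tilde p$, and so those of $\bar p$, sum to at most $\lfloor k/2\rfloor/\hat k+a/(8\sqrt{\hat\lambda})$. Those of $p$ sum to $(1+a/\sqrt\lambda)\lfloor k/2\rfloor/k$. So, with probability tending to one, both entropy errors exceed $a^2/(3\lambda)$ and the sorted error exceeds $a/(3\sqrt\lambda)$.

The sequence was arbitrary. Hence there are integers $K_0,\lambda_0\ge1$ such that these bounds hold with probability at least $0.9$ whenever $k\ge K_0$ and $\lambda\ge\lambda_0$. Put $n_0=\lambda_0K_0$ and $k=\min\{K,\lfloor n/\lambda_0\rfloor\}$. Then $\lambda_0\le\lambda\le2\lambda_0/\rho$, and $k=K$ when $n\ge\lambda_0K$. This proves (a). ∎

## Appendix C. Proof of Theorem 2

Let $P_\theta$ be the Poisson law with mean $\theta$. Put $P_\nu=\int P_\theta\,d\nu(\theta)$ and $\mu=P_G$. Let $\hat\mu=\nu_{\hat p}$ be the empirical law of the counts. With $\mathsf W_1$ the Wasserstein distance, $\|q-p\|_{\rm sort}=(K/n)\mathsf W_1(\nu_q,\nu_p)$.

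The law $\mathrm{Bin}(n,q_x)$ is within $q_x$ of $P_{nq_x}$ in total variation. So, for samples from any $q$, this fact and McDiarmid's inequality give

$$|\mathbb E\hat\mu(j)-P_{\nu_q}(j)|\le\frac1K,\qquad\mathbb P_q\big(|\hat\mu(j)-\mathbb E\hat\mu(j)|\ge t\big)\le2e^{-t^2K^2/(2n)}.\tag{6}$$

Under $p$, therefore, $\hat\mu\to\mu$ pointwise in probability. The means also converge, so Scheffé's lemma gives

$$\sum_j(1+j)\,|\hat\mu(j)-\mu(j)|\to0\quad\text{in probability.}\tag{7}$$

### A. Nonuniform shapes

Let $F_\nu^{-1}$ be the quantile function of $\nu$, and let $L_\nu(t)=\int_0^tF_\nu^{-1}$. Then $\sup_t|L_\nu(t)-L_{\nu'}(t)|\le\mathsf W_1(\nu,\nu')$.

We claim that $L_\mu(t)<L_G(t)$ for $0<t<1$. Let $\omega$ be uniform on $(0,1)$, and let $X$ be Poisson with mean $F_G^{-1}(\omega)$. Then $L_G(t)=\mathbb E[X;\omega\le t]$. On the other hand, $L_\mu(t)$ is the minimum of $\mathbb E[X;E]$ over events $E$ of probability $t$. Both $\{X\ge1,\omega\le t\}$ and $\{X=0,\omega>t\}$ have positive probability. Exchanging equal parts of them shows that $\{\omega\le t\}$ is not a minimizer, which proves the claim.

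Choose $0<s<s'<1$ such that $F_G^{-1}$ is not almost everywhere constant on $[s,s']$. Let $q$ be a block average. There are two cases.

- If $q$ has a block boundary at a relative position $t\in[s,s']$, then $L_{\nu_q}(t)=L_{\hat\mu}(t)$. So $\mathsf W_1(\nu_q,G)\ge\min_{[s,s']}(L_G-L_\mu)-\mathsf W_1(\hat\mu,\mu)$.
- Otherwise $F_{\nu_q}^{-1}$ is constant on $(s,s')$. So $\mathsf W_1(\nu_q,G)\ge\min_v\int_s^{s'}|F_G^{-1}-v|>0$.

By (7), there is $\delta>0$ such that, with probability tending to one, all block averages satisfy $\mathsf W_1(\nu_q,G)\ge\delta$. Since $\mathsf W_1(\nu_p,G)\to0$, the first claim of (a) follows.

For the second claim, there exist $j_0$ and $t>0$ with the following property for all large $K$. Every law $\nu$ on $[0,\infty)$ with mean $n/K$ and $\mathsf W_1(\nu,G)\ge\delta$ has $|P_\nu(j)-\mu(j)|\ge3t$ for some $j\le j_0$.

Indeed, otherwise some sequence of such laws would have $P_\nu\to\mu$ pointwise. By tightness and the identifiability of Poisson mixtures, $\nu\to G$ weakly. The means converge, so $\mathsf W_1(\nu,G)\to0$, a contradiction.

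With probability tending to one, the observed fingerprint has $|\hat\mu(j)-\mu(j)|\le t$ for all $j\le j_0$. Then (6) gives $\mathbb P_q(\mathcal F)\le2e^{-t^2K^2/(2n)}$ for every block average $q$. There are at most $e^{\pi\sqrt{2n/3}}$ fingerprints, by the Hardy–Ramanujan bound. So $\mathbb P_p(\mathcal F)\ge e^{-3\sqrt n}$ with probability tending to one. This proves (a).

### B. The uniform shape

Now $\mu=P_\lambda$. It suffices to treat a deterministic sequence of samples along which the sum in (7) tends to zero. The clumps correspond to a partition of $\mathbb N$ into intervals. From any subsequence, extract one along which the set of cut points converges pointwise.

Fix $R\ge1$. Let $I_1,\dots,I_r$ be the limiting intervals that meet $[0,R]$, and let $I$ be their union. Let $w_i,\mu_i,\theta_i$ be the mass, conditional law and conditional mean of $I_i$ under $\mu$. Let $w,\mu_I,\theta$ be those of $I$.

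Merging the corresponding clumps cannot increase $W$. By (1), (7) and Stirling's formula,

$$0\ge\sum_iw_i\Big(\log\frac w{w_i}-\ell(\theta_i,\theta)\Big)=\sum_iw_i\,\mathrm{KL}(\mu_i\|P_{\theta_i})-w\,\mathrm{KL}(\mu_I\|P_\theta).$$

Moreover $\mathrm{KL}(\mu_I\|P_\theta)\le\mathrm{KL}(\mu_I\|P_\lambda)=\log(1/w)$, which tends to zero as $R\to\infty$. So every $\mu_i$ is a Poisson law. The interval containing $1$ must then be all of $\mathbb N$.

Hence one clump has weight tending to $1$ and mean count tending to $\lambda$. The mean of $\nu_{\bar p}$ is $n/K\to\lambda$, so $\mathsf W_1(\nu_{\bar p},\delta_\lambda)\to0$. ∎

## Appendix D. Proof of Theorem 3(a)

**Lemma 4.** *Let $(Y,A,\theta)$ be finitely valued, where $A\subseteq[K]$. Suppose that $Y$ is uniform on $[K]$, and that $Y$ is uniform on $A$ given $(A,\theta)$. Then*
$$W^*\ge K\big(\mathbb E\log|A|-\mathbb E\,\ell(c_Y,\theta)-2\big).$$

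*Proof.* We may assume that the expected loss is finite. Let $(A_j,\theta_j)$ have probability $\pi_j>0$, and put $w_j=K\pi_j/|A_j|$. Then $\sum_{j:y\in A_j}w_j=1$ for each $y$. Define

$$s(y)=\sum_{j:y\in A_j}w_j\big(\log|A_j|-\ell(c_y,\theta_j)\big).$$

Let $S\subseteq[K]$ be nonempty and put $B_j=A_j\cap S$. The log-sum inequality gives

$$\sum_jw_j\sum_{y\in B_j}\big(\log|B_j|-\ell(c_y,\theta_j)-s(y)\big)=\sum_jw_j|B_j|\log\frac{|B_j|}{|A_j|}\ge|S|\log\frac{|S|}K.$$

Since $\sum_jw_j|B_j|=|S|$, some nonempty $B_j$ has inner sum at least $|B_j|\log(|S|/K)$.

Start with $S=[K]$, make this $B_j$ a clump, remove it from $S$, and repeat. The terms $|B_j|\log(|S|/K)$ sum to at least $\log(K!/K^K)\ge-K$. The lemma follows from (1), from $\log b!\ge b\log b-b$, and from $\sum_ys(y)=K(\mathbb E\log|A|-\mathbb E\,\ell(c_Y,\theta))$. ∎

Let $\theta_1,\dots,\theta_K$ attain $\Pi^*$. Take $Y$ uniform on $[K]$, and draw $X$ with $P(x|y)\propto g_{\theta_x}(c_y)$. Put $\bar\ell=\mathbb E\,\ell(c_Y,\theta_X)$. A nonnegative permanent is at most the product of its column sums, and $H(X)\le H(Y)$. So

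$$\log\Pi^*\le K(H(X|Y)-\bar\ell)\le K\Phi,\qquad\text{where }\Phi=H(Y|X)-\bar\ell.$$

Given $(X,Y)$, draw $T$ uniformly from $(0,P(Y|X))$. Set $A=\{y:P(y|X)\ge T\}$. Given $X=x$, the pair $(Y,T)$ has density $\mathbb 1\{0<t\le P(y|x)\}$. Hence $Y$ is uniform on $A$ given $(X,T)$, and the conditional density of $T$ given $X$ equals $|A|$. With $h$ denoting differential entropy,

$$\mathbb E\log|A|=-h(T|X)=-h(\log T|X)-\mathbb E\log T=H(Y|X)+1-h(\log T|X).$$

Lemma 4 now gives

$$\Lambda(\mathcal F)\le K\Phi-W^*\le K\big(1+h(\log T|X)\big).\tag{8}$$

*The bound in terms of $K$.* The variable $-\log T$ is nonnegative with mean at most $1+\log K$. So $h(\log T|X)\le1+\log(1+\log K)$.

*The bound in terms of $D$.* By (8) we may assume $K\Phi>W^*$. Use Lemma 1 with $\theta=\theta_X$, and write $\eta=H(U-V)$. The first bound of that lemma gives $I(X;Y)\le H(U)+5D-\bar\ell$. Also $H(V|Y)\le\eta$ and $H(U)\le H(V)+\eta$. Since $V$ is a function of $X$,

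$$I(X;Y|V)=I(X;Y)-H(V)+H(V|Y)\le5D-\bar\ell+2\eta.$$

Write

$$R:=\log\big(K\,P(Y|X)\,P(V)\big)=\iota+\log P(V|Y),\qquad\iota=\log\frac{P(X|V,Y)}{P(X|V)}.$$

We have $\mathbb E\iota=I(X;Y|V)$ and $\mathbb E\iota^-\le\mathbb Ee^{-\iota}\le1$. Therefore

$$\mathbb E|R|\le I(X;Y|V)+2+\eta\le5D+2-\bar\ell+3\eta\le14D+2.$$

The variable $\log T+\log(KP(V))$ equals $R$ plus the logarithm of a uniform variable on $(0,1)$. Its mean absolute value is thus at most $17D$. The Laplace law maximizes entropy under this constraint, and the shift is a function of $X$. So $h(\log T|X)\le1+\log(34D)$.

Substituting both bounds in (8) proves the claim. ∎

## Appendix E. Proof of Theorem 3(b)

Let $m$ be the largest multiple of $200$ not exceeding $\min\{D/32,(\log K)/6\}$. If $m$ is below an absolute constant, take all counts equal to one and enlarge $C$. So assume that $m$ is large.

A coordinate in which all symbols have the same count affects neither $W$, nor $\Pi^*$, nor $\Pi$ at $\bar p$. It is therefore enough to construct counts in $\mathbb N^{32m}$. We then delete identically zero coordinates and pad to dimension $D$ with all-one coordinates.

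### A. The words

Split the coordinates into $m$ blocks of $32$. Split each block into halves $E_1,E_2$ of size $16$. A *letter* is a count vector on a block, of one of two kinds:

- a *pair* $2e_u+2e_v$ with $u\in E_1$ and $v\in E_2$, of which there are $256$;
- a *single* $4e_u$, of which there are $32$.

A *word* has one letter in each block. Let $\Theta$ be the set of $\theta\ge0$ whose blocks each sum to $4$. It contains all averages of words. If a block of $\theta$ equals $4q$, its factor in $g_\theta$ is $(4q_uq_v)^2$ for a pair and $q_u^4$ for a single.

Let $G$ be uniform on the $M=256^m$ words made only of pairs. Under $G$, the factor of a pair is $1$ with probability $1/256$, and the factor of a single is $1/16$ with probability $1/16$. Otherwise the factor is zero. Hence

$$\int g_\theta(w)\,dG(\theta)=1/M\quad\text{for every word }w.\tag{9}$$

Let $\mu_z$ be uniform on the words with exactly $z$ singles. Let $\mu$ be the average of $\mu_z$ over the integers $z$ with $m/200<z\le m/100$. If block $i$ of $\theta\in\Theta$ equals $4q$, put $y_i=q(E_1)-q(E_2)$.

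**Lemma 5.** *For $\theta\in\Theta$, $z\le m/100$ and $\gamma\in\{\frac12,1,\frac32\}$,*
$$\mathbb E_{\mu_z}\,g_\theta^\gamma\le M^{-1}16^{(1-\gamma)z}\exp\Big(-0.14\sum_iy_i^2\Big).$$
*Consequently, $\mu(g_\theta\ge\tau)\le600/(mM\tau)$ for all $\tau>0$.*

*Proof.* Consider one block. Since $2\gamma\ge1$, the average of the $\gamma$th power of its factor over pairs is at most

$$\frac{(4q(E_1)q(E_2))^{2\gamma}}{256}=\frac{(1-y^2)^{2\gamma}}{256}\le\frac{e^{-y^2}}{256}.$$

The average over singles is at most

$$\frac{(1+y)^{4\gamma}+(1-y)^{4\gamma}}{32\cdot16^\gamma}\le\frac{16^{1-\gamma}}{256}(1+31y^2)\le\frac{16^{1-\gamma}}{256}\,e^{-y^2}(1+86y^2).$$

The last step uses the convexity of $(1+31t)e^t$ on $[0,1]$ and $32e<87$.

By Maclaurin's inequality, the average of $\prod_{i\in S}(1+86y_i^2)$ over sets $S$ of size $z$ is at most

$$\Big(1+\frac{86}m\sum_iy_i^2\Big)^z\le\exp\Big(0.86\sum_iy_i^2\Big).$$

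This proves the moment bound.

Markov's inequality now gives $\tau M\mu_z(g_\theta\ge\tau)\le(16^z\tau)^{1-\gamma}$. Use $\gamma=\frac12$ when $16^z\tau\le1$, and $\gamma=\frac32$ otherwise. The sum over $z$ is bounded by two geometric series of ratio $\frac14$, so it is less than $3$. Divide by $m/200$. ∎

The tail bound is smaller, by a factor of order $m$, than the one given by the first moment alone. This factor becomes the loss per symbol.

### B. A code

**Lemma 6.** *Let $\varepsilon=10^{-7}$ and $N=\lfloor\varepsilon mM\rfloor$. For large $m$ there is a set $\mathcal C$ of words, with $N/2\le|\mathcal C|\le N$, that has the following two properties.*

*(i) For every $\theta\in\Theta$ and $j\ge2$, the $j$th largest value $a_j$ of $g_\theta$ on $\mathcal C$ is at most $e^{-5}/j$.*

*(ii) For every $w\in\mathcal C$, we have $\sum_{w'\in\mathcal C}g_w(w')\le2$.*

*Proof.* Draw $N$ words independently from $\mu$. For a word $w$ with $z$ singles,

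$$\log g_\theta(w)=\sum_dw_d\log\theta_d-4(m+z)\log2.$$

So each set $\{g_\theta\ge\tau\}$ is cut out by a halfspace in the variables $(w,z)\in\mathbb R^{32m+1}$. (A zero $\theta_d$ may be replaced in this formula by a small enough positive number.) There are $288^m$ words, so Sauer's lemma bounds the number of these sets by $e^{O(m^2)}$.

A binomial variable exceeds $t$ with probability at most $2^{-t}$ when $t$ is at least six times its mean. By Lemma 5 and a union bound, with probability tending to one,

$$\#\{\text{draws with }g_\theta\ge\tau\}\le3600\,\varepsilon/\tau+m^3\quad\text{for all }\theta\in\Theta,\ \tau>0.\tag{10}$$

Call a draw $w$ *bad* in either of two cases.

- Another draw differs from $w$ in fewer than $\sqrt m$ blocks. Every word has $\mu$-probability at most $8^z/(M\binom mz)\le0.08^{m/200}/M$. So this case has probability at most $N(288m)^{\sqrt m}\,0.08^{m/200}/M=o(1)$.
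- The sum of $g_w$ over the other draws exceeds $1$. For $\theta=w$ we have $y_i^2=1$ at every single. By Lemma 5 with $\gamma=1$, this case has probability at most $(N/M)e^{-0.14m/200}=o(1)$.

Hence some outcome satisfies (10) and has at most $N/2$ bad draws. Let $\mathcal C$ consist of the other draws. They are distinct, and (ii) holds.

For $j\ge2m^3$, (10) gives $a_j\le7200\,\varepsilon/j\le e^{-5}/j$.

For smaller $j$, note that distinct letters have distinct supports. So distinct $w,w'\in\mathcal C$ satisfy $\|\sqrt w-\sqrt{w'}\|_2^2\ge2\sqrt m$. By (2), $\ell(w,\theta)+\ell(w',\theta)\ge\sqrt m$. Thus, for $2\le j<2m^3$ and large $m$, we have $a_j\le a_2\le e^{-\sqrt m/2}\le e^{-5}/j$. ∎

### C. The fingerprint

We have $|\mathcal C|\le m\,256^m\le e^{6m}\le K$. Put $B=\lfloor K/|\mathcal C|\rfloor\ge1$. Use each word of $\mathcal C$ as the count vector of $B$ or $B+1$ symbols, for a total of $K$.

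Suppose that a clump $\alpha$ of a maximizing partition contains $r\ge2$ distinct words. By iso-clumping it contains all their copies. Let $b_1\ge\dots\ge b_r$ be the values of $g_{c_\alpha}$ on these words, and let $B_j\in[B,2B]$ be their multiplicities. We have $b_1\le1$, and $b_j\le e^{-5}/j$ for $j\ge2$ by (i).

The value of $\alpha$, minus the value of splitting it by word, is

$$\log\frac{|\alpha|!}{\prod_jB_j!}+\sum_jB_j\log b_j\le\sum_jB_j\log(rb_j)\le2B\sum_{j=1}^r\log\frac rj-5B(r-1).$$

This is at most $2Br-5B(r-1)<0$, a contradiction. So each clump holds one word, and $\bar p=\hat p$.

By (ii), every row of the matrix $(g_{c_x}(c_y))$ sums to at most $4B$. So $\Pi\le(4B)^K$ at $\bar p$. By (3) and (9), $\Pi^*\ge K!\,M^{-K}$. Therefore

$$\frac{\Lambda(\mathcal F)}K\ge\log\frac K{4eBM}\ge\log\frac{|\mathcal C|}{4eM}=\log m-O(1).\qquad∎$$

## Appendix F. Proof of Theorem 4

Write $p_1^{(d)}=e^{t_d}/(2\cosh t_d)$ and $s_d=n_d(2\hat p_1^{(d)}-1)$. Then $Q=\sum_ds_d^2/n_d$. Relative to the uniform tuple, the log-likelihood is

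$$f\Big(\big(\textstyle\sum_ds_dt_d\big)^2\Big)-\sum_dn_df(t_d^2),\qquad f(u)=\log\cosh\sqrt u .$$

The derivative $f'(u)=\tanh\sqrt u/(2\sqrt u)$ is positive and strictly decreasing, and $f(0)=0$. So $f$ is increasing, and it is strictly subadditive on positive arguments.

If $Q\le1$, the Cauchy–Schwarz inequality gives $(\sum_ds_dt_d)^2\le\sum_dn_dt_d^2$. Hence the displayed expression is at most zero. By continuity, the uniform tuple is a maximizer over all tuples.

Now let every $n_d\ge2$. If some $t_d\ne0$, the positive term $t_d^2$ occurs at least twice in $\sum_dn_dt_d^2$, so the inequality is strict. A tuple with $p_1^{(d)}\in\{0,1\}$ has positive likelihood only if $|s_d|=n_d$. That would force $Q\ge2$. ∎
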